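# Scaling Laws for Online Ride-Pooling with Vehicle-Customer Coordination

Claude

*Autonomous unpublished manuscript*

Ride-pooling operators can ask customers to walk before pickup, after dropoff, or both. This paper determines what each option is worth when demand is dense. Poisson requests arrive at rate $\lambda$ per unit area, uniformly and isotropically over a large Euclidean region, with trip lengths in a fixed range. Stops are instantaneous, walking is slow, and shifts can start anywhere. An online operator pays for vehicle time, customer delay and rejections. For every capacity $Q\ge2$ and every coordination mode, we determine, up to a polylogarithmic factor, the optimal cost per request in excess of the cost of full vehicles driving straight. With unlimited capacity, this excess scales as $\lambda^{-1/5}$ door to door, as $\lambda^{-2/9}$ if customers walk at one end, and as $\lambda^{-1/4}$ if they walk at both. With fixed capacity, it scales as $\lambda^{-2/7}$ in all modes. For $Q=\lambda^\alpha$ with $0<\alpha<2/9$, flexible pickups beat flexible dropoffs by a power of $\lambda$. We also show that moving the stops of a near-optimal uncapacitated door-to-door plan cannot improve its exponent. Finally, at fixed capacity, online policies that empty each vehicle after boundedly many customers, or that never add customers to a trip in progress, have an excess of order at least $\lambda^{-1/5}$.

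*Key words:* Vehicle-customer coordination; Ride-pooling; Dynamic vehicle routing; Economies of scale.

## 1. Introduction

A pooled vehicle that leaves its path for one customer delays everyone on board. A customer who walks to the vehicle need not delay anyone else. Zhang et al. (2023) brought such vehicle-customer coordination to large dial-a-ride systems. Their algorithm assembles routes from *subpaths*, which are sequences of stops between consecutive moments when a vehicle is empty. Their experiments reveal three patterns. Coordination and pooling reinforce each other. Flexible pickups are worth much more than flexible dropoffs. And the gains come mostly from revising "upstream" assignments, with little coming from moving "downstream" stops.

These findings raise a basic question: how efficient can a pooled system be, and how far does coordination move that limit? Experiments compare particular algorithms at particular demand levels. An answer requires a lower bound on all policies and a policy that meets it.

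This paper provides both in a stylized model, with homogeneous isotropic demand in a large Euclidean region, instantaneous stops, slow walking, and shifts that can start anywhere. Delay is priced, whereas Zhang et al. (2023) impose deadlines. We measure the *excess*, which is the cost per request above that of full vehicles carrying everyone straight and without delay. The paper makes three contributions.

- *Scaling laws* (Section 3). We determine the optimal online excess within a factor $O(\log^6\lambda)$, uniformly over all capacities $Q\ge2$ and in all four coordination modes.
- *Lower bounds and a matching policy* (Sections 4 and 5). The lower bounds cover all online policies, including those that batch or reassign requests. The policy dispatches each request immediately, while keeping the available vehicles exactly Poisson distributed.
- *Limits of two simplifications* (Section 6). Downstream adjustments to a near-optimal uncapacitated door-to-door plan cannot change its exponent. At fixed capacity, online dispatch with bounded or pre-committed subpaths loses a power of $\lambda$.

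Each experimental pattern thus has an asymptotic counterpart. Coordination changes the exponent once capacity grows polynomially with demand. Pickup flexibility starts to do so before dropoff flexibility does. And reaching the exponent $1/4$ requires new assignments.

## 2. Literature Review

**Routing with flexible stops.** Stiglic et al. (2015), Gambella et al. (2018) and Zhang et al. (2023) optimize meeting points and evaluate them numerically. The closest theoretical result is that of Cachon et al. (2026). They find the optimal heavy-traffic order of delay when the single repairman of Bertsimas and van Ryzin (1991) may serve each demand within a given radius. Their demands have one location each, so rides are not pooled.

**Economies of scale.** Tachet et al. (2017), Daganzo and Ouyang (2019), Molkenthin et al. (2020) and Fielbaum et al. (2021) study scale effects in pooling through data, simulation and aggregate models. Zhang et al. (2025) analyze how walking affects scale economies in hailing services. To our knowledge, earlier work gives no matching bounds over all online pooling policies for the excess studied here.

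**Spatial matching.** Treleaven et al. (2013), Besbes et al. (2022) and Kanoria (2021) obtain scaling results for vehicles that carry one customer. With pooling, a free seat is tied to the other passengers' itineraries, which those models do not capture. We borrow three ideas. Small lateral deviations have quadratic cost, as in classical strip tours (Beardwood et al. 1959). Equal-area allocation preserves uniformity in online matching (Holden et al. 2018). And such allocations can be made local (Leighton and Shor 1989).

**Subpaths.** Subpaths also appear, as "fragments", in Alyasiry et al. (2019) and Rist and Forbes (2021). Shen et al. (2026) study pricing and matching when riders can join a trip in progress. Theorem 3 shows that this option changes the scaling exponent in our model.

## 3. Online Dial-A-Ride with Vehicle-Customer Coordination

### 3.1. Model

Request $j$ has a time $r_j$, an origin $H_j$ and a destination $G_j=H_j+d_ju_j$. The pairs $(r_j,H_j)$ form a Poisson process of intensity $\lambda\ge1$ on $[0,D]\times[0,D]^2$, with mean size $N=\lambda D^3$. Independently, $u_j$ is a uniform unit vector, and $d_j$ has a bounded density on $[1,2]$ with mean $\bar d$.

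Vehicles have speed at most 1 and capacity $Q\in\{2,3,\dots,\infty\}$. The operator may start a vehicle's shift at any time and place, and may end it whenever the vehicle is empty. Stops take no time. Each customer is either rejected or carried by one vehicle, from location $M_j$ at time $t_j$ to location $M'_j$ at time $t'_j$. Customers walk at speed $\sigma>0$, so $\|M_j-H_j\|\le\sigma(t_j-r_j)$. The delay of a served customer is
$$t'_j+\|M'_j-G_j\|/\sigma-r_j-d_j.$$

Pickups are *fixed* if $M_j=H_j$ is required, and *flexible* otherwise. Dropoffs are fixed if $M'_j=G_j$ is required, and flexible otherwise. This gives four modes. Let $f\in\{0,1,2\}$ be the number of flexible ends.

With $T$ the total shift time and $R$ the number of rejections,
$$\mathrm{Cost}=cT+(\text{total delay})+pR.$$
We assume $p>c>0$ and $\sigma(1+c/2)<1$. Thus neither rejection nor walking is cheaper than a seat in a full vehicle.

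A *plan* may depend on all requests. An *online policy* acts at each time on the requests placed so far and on independent randomness. Its *excess* is $\mathbb E[\mathrm{Cost}]/N-c\bar d/Q$. We write $\mathcal E(\lambda,Q)$ for the upper limit, as $D\to\infty$, of the infimum of the excess over online policies. All our lower bounds hold for every $D$.

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Unless stated otherwise, they depend only on $c$, $p$, $\sigma$ and the density bound. In particular, the triples $(r,H,G)$ have intensity at most $C\lambda$.

### 3.2. Preliminary results

Let $X(t)$ be the trajectory of the vehicle that serves $j$, and let $\rho_j=t'_j-t_j$. The *slack* of a time interval, relative to a unit vector $u$, is the integral of $1-\langle\dot X,u\rangle$ over that interval. Define the loss of a served customer and the total waste by
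$$e_j=(t_j-r_j)+\|M'_j-G_j\|+\int_{t_j}^{t'_j}\big(1-\langle\dot X,u_j\rangle\big)\,dt,$$
$$W=\sum_je_j+U+R,\qquad\text{where } U=T-\frac1Q\sum_j\rho_j .$$
The term $U$ is the integral of the fraction of empty seats over all shifts. The next two lemmas are proved in EC.1.

**LEMMA 1.** *Every plan satisfies $|\rho_j-d_j|\le e_j$ for each served customer, and*
$$\mathrm{Cost}-\frac cQ\sum_{\text{all }j}d_j\ge\kappa W,\qquad \mathrm{Cost}\ge\kappa\Big(\sum_je_j+T+R\Big).$$

For $\delta\le0.01$, call a customer *$\delta$-good*, or simply *good*, if the customer is served with $e_j\le\delta$. At most $(\sum e_j+R)/\delta$ customers are not good.

**LEMMA 2.** *Let $S$ be a set of good customers who are all on one vehicle throughout an interval of length $0.1$. The union of their rides is an interval $I$ of length at most 5. For $i,j\in S$, we have $\|u_i-u_j\|\le C\sqrt\delta$, and $I$ has slack at most $C\delta$ relative to $u_i$.*

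### 3.3. Scaling laws

Let $\gamma=2/(10-f)$ and $\Delta=\min\{\delta^*,\lambda^{-\gamma}\}$, where $\delta^*$ is given in Table 1.

**Table 1.** Scaling laws by coordination mode.

| Flexible ends | $\delta^*$ | $\gamma$ |
|---|---|---|
| None | $\max\{Q^{1/7}\lambda^{-2/7},\ Q\lambda^{-2/5}\}$ | $1/5$ |
| Dropoffs | $\max\{Q^{1/7}\lambda^{-2/7},\ Q^{1/2}\lambda^{-1/3}\}$ | $2/9$ |
| Pickups | $\max\{\lambda^{-2/7},\ Q^{4/5}\lambda^{-2/5}\}$ | $2/9$ |
| Both | $\max\{\lambda^{-2/7},\ Q^{1/3}\lambda^{-1/3}\}$ | $1/4$ |

**THEOREM 1.** *In the model of Section 3.1, for all $\lambda\ge C$, all $Q\in\{2,3,\dots,\infty\}$ and each mode,*
$$\kappa\,\Delta\le\mathcal E(\lambda,Q)\le C(\log\lambda)^6\,\Delta .$$

The theorem follows from Propositions 1–3 below (see EC.4). Both bounds are organized around one quantity. For capacity $q$ and tolerance $\delta$, set
$$\ell=\min\{q\delta,1/q\},\qquad V(q,\delta)=\delta\,\ell\,y\,z,\tag{1}$$
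where
$$y=\begin{cases}\delta/\sqrt q&\text{fixed pickups,}\\ \delta&\text{flexible pickups,}\end{cases}\qquad z=\begin{cases}\sqrt\delta/q&\text{fixed dropoffs,}\\ \max\{\delta,\sqrt\delta/q\}&\text{flexible dropoffs.}\end{cases}$$
The entry $\delta^*$ in Table 1 solves $\lambda V(Q,\delta^*)=1$.

**Discussion.** Informally, $\lambda V$ counts the requests that can take a freed seat at cost $\delta$. Such a request must appear within a time window $\delta$ and a distance $\ell$ along the route. Its origin and destination must be within lateral distances $y$ and $z$ of the route. A lateral move $x$ spread over a distance $s$ costs the passengers about $qx^2/s$. A dropoff is known long in advance, so $s$ can be the whole gap $1/q$ between stops. A pickup is known only $\delta$ in advance, so $s\approx\delta$. This is why walking helps more at the pickup.

For $Q=\lambda^\alpha$, flexible pickups improve the exponent for every $\alpha>0$. Flexible dropoffs alone improve it only for $\alpha>2/15$, and remain strictly worse than flexible pickups until $\alpha=2/9$. When $Q$ is much smaller than $\lambda^\gamma$, the scale $\Delta$ is a correction to the leading cost $c\bar d/Q$. When $Q\ge\lambda^\gamma$, it governs the entire cost.

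## 4. Lower Bounds

### 4.1. Plans with full information

A *group* is the nonempty set of all good customers of one vehicle whose request times lie in one interval $[m/2,(m+1)/2)$, with $m$ an integer. Each member is on board throughout
$$\big[(m+1)/2+0.01,\ (m+1)/2+0.49\big].\tag{2}$$
Hence Lemma 2 applies to every group, and there are at most $3T$ groups. The next lemma limits their size. This section's proofs are in EC.2.

**LEMMA 3.** *Let $k\ge2$ be an integer. If $f>0$, assume $k^{-2}\le\delta\le k^{-1}$. If*
$$\mu:=\lambda\,\delta^{1+f}\,(\sqrt\delta/k)^{2-f}\le\kappa k,$$
*then, in every plan, the expected number of customers in groups of size at least $k$ is at most $2^{-k}N$.*

**PROPOSITION 1.** *Every plan, with any capacity, has expected cost at least $\kappa\lambda^{-\gamma}N$.*

### 4.2. Online policies

For smaller capacities, we use the fact that a vehicle cannot prepare for a request that has not yet been placed.

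**PROPOSITION 2.** *For each $K\ge1$ there is $\kappa_K>0$ with the following property. If $\delta\le0.01$, $Q\delta\le K$ and $\lambda V(Q,\delta)\le\kappa_K$, then every online policy has $\mathbb EW\ge\kappa_K\delta N$.*

## 5. A Near-Optimal Online Policy

Let $L=\log\lambda$. Choose an integer $q$ and a tolerance $\delta$ with
$$2\le q\le Q,\qquad\delta\ge1/\lambda,\qquad q\delta\le L^{-4},\qquad\lambda V(q,\delta)\ge L^5.\tag{3}$$

**PROPOSITION 3.** *Under (3), for $\lambda\ge C$, some online policy has expected cost at most $(c\bar d/q+CL^3\delta+o(1))N$ as $D\to\infty$.*

The difficulty is that each assignment changes where seats will become free later. We therefore let real vehicles follow *templates*, which are virtual vehicles that evolve independently of one another. The policy is defined below and analyzed in EC.3.

### 5.1. Directions and parameters

Set
$$b=\sqrt\delta/q,\qquad h=\min\{Lq\delta,\ 1/(L^3q)\},\qquad n=\lceil\lambda\rceil,\qquad B=2+4/\sigma.$$
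Then $h\ge L\delta$, $h\ge\ell/L^3$ and $q\le n$. Table 2 defines an angle $\theta$, a width $w$, and a *key end* of each request. In all cases $\theta w=yz$. In Case I, $y\le\min\{b,\delta\}$.

**Table 2.** Policy parameters.

| Case | Condition | $\theta$ | $w$ | Key end |
|---|---|---|---|---|
| I | $b\ge\delta$, or no flexible end | $b$ | $y$ | origin |
| II | $b<\delta$, only pickups flexible | $\delta$ | $b$ | destination |
| III | $b<\delta$, dropoffs flexible | $\delta$ | $y$ | origin |

Split the directions into $J=\lceil\pi/\theta\rceil$ equal sectors, which are operated separately. Within a sector, the *position* of a point is its coordinate along the bisector, and the other coordinate is *lateral*.

The sign of the lateral displacement divides the sector's requests into two *classes*, each of intensity $\lambda'=\lambda/(2J)$. Let $\xi$ be a request's displacement along the bisector, and let $\zeta$ be its absolute lateral displacement. The pair $(\xi,\zeta)$ has the same law in both classes. Moreover, $\zeta\le2\theta$, and $\xi$ has a bounded density on $[0.99,2]$. The *key* of a request is the point with the position of its origin and the lateral coordinate of its key end.

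### 5.2. Templates

We describe a template in coordinates centered at its birthplace. Its position advances at unit speed, except during pauses. It has $q$ seats. Each seat is either free or held until a *nominal dropoff*, which has a position and a lateral offset. At birth, all seats are held by fictitious customers, with independent uniform dropoff positions in $[1,2]$ and offset 0.

The template's own offset $Y$ is that of the last nominal dropoff it has passed, and is initially 0. It serves the class whose lateral displacement has sign opposite to $Y$. When $Y=0$, a fair coin tossed at birth gives the class.

For a nominal dropoff at $s$, let $s^-$ be the position of the preceding one, or 0 if there is none. Define its *approach* as
$$[\,s-g(s)-h,\ s+h\,],\qquad g(s)=\min\{(s-s^-)/2,\ 1/4\}.$$
A *maneuver* is a connected component of the union of the approaches. The template is *open* at position $x$ if all of the following hold:

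- it is not pausing and has a free seat;
- it has received fewer than $n$ assignments, none of them within the last distance $h$;
- the interval $[x,x+h]$ meets no approach.

While open, it receives assignments at rate $1/h$. An assignment at $x$ carries a fresh pair $(\xi,\zeta)$ and an independent variable $\chi$, uniform on $[0,\delta)$. It takes a seat until the nominal dropoff
$$s=x+B\delta+\chi+\xi .$$
In Case I, this dropoff has offset $Y\pm\zeta$, with the sign of the class served. In Cases II and III, it has offset 0. By induction, all offsets lie in $[-2b,2b]$.

A new dropoff is at least $0.99$ ahead, so it changes no approach that begins within distance $1/2$. The rules above therefore use no future information.

At distance $h$ after each assignment, the template pauses for $C_0\delta/q$, where $C_0$ is a large constant. At the end of each maneuver, it pauses for
$$C_0\sum_{s}\Big(\frac{L^3\delta}q+\sum_{s':\,0<s-s'\le1}\psi(s-s')\Big),\qquad\psi(t)=\sum_{m=-6}^{6}\frac{b^2}{b+|t+m\delta|}.\tag{4}$$
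Here $s$ ranges over the nominal dropoffs of the maneuver, and $s'$ over all those of the template. The template retires after its $n$ assignments and its last maneuver.

In each sector, templates are born according to a Poisson process of intensity $2\lambda'/n$ on the whole plane and time axis. Their histories before time 0 are simulated with fictitious assignments.

### 5.3. Dispatch

The *probe* of an open template is the point $B\delta$ ahead of it. For each class, divide the plane into *cells* of length $\delta$ and width $w$, and arrange them into *tiles* of $n\times n$ cells. Let $\bar P=\lambda'h\,\delta w\,n^2$.

Consider a tile that contains $P\ge1$ probes of the class. It is *balanced* if the following transportation problem is feasible. Each cell supplies $1/n^2$, each probe demands $1/P$, and a cell may ship only to probes in itself or its eight neighbors. A tile is *interior* if it lies in $[2,D-2]^2$.

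Suppose a request's key falls in a balanced interior tile. Take the lexicographically first feasible flow, and select a probe with probability proportional to the flow from the key's cell. Assign the request to that template with probability $\min\{1,P/\bar P\}$. The assignment carries the request's own $(\xi,\zeta)$, and $\chi$ is the position of its origin minus that of the probe, modulo $\delta$. All other requests are rejected.

In a balanced interior tile, each probe thus receives real assignments at rate $h^{-1}\min\{1,\bar P/P\}$. Everywhere and at all times, we add fictitious assignments to bring the rate of each open template to exactly $1/h$.

### 5.4. Real vehicles

A real vehicle joins a template the first time in $[0,D]$ that its probe lies in an interior tile. The template's earlier history is fictitious, so shift starts do not depend on demand.

With flexible pickups, an assigned customer walks laterally to the vehicle's current line. With fixed pickups, the vehicle drives straight to the origin, and then straight to the template's next pause location.

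In Cases I and II, customers are dropped at their destinations. In Case III, they are dropped at offset 0, at the position of their destination. Fictitious customers use their nominal dropoffs. During a maneuver, the vehicle visits the dropoff points in order of position along straight segments. It then drives to the template's pause location and waits for the pause to end.

## 6. Downstream Adjustments and Subpaths

**Benefit of re-optimization.** The next result allows any change to the locations, times and order of stops, even with hindsight. This section's proofs are in EC.4.

**THEOREM 2.** *Let $1\le A\le\kappa\lambda^{1/5}$. Suppose a door-to-door plan has expected cost at most $A\lambda^{-1/5}N$. Then every plan, in any mode, that keeps its assignment of customers to vehicles has expected cost at least $\kappa A^{-2/3}\lambda^{-1/5}N$.*

For $Q=\infty$, Theorem 1 gives door-to-door policies with polylogarithmic $A$. Downstream adjustments leave their exponent at $1/5$, whereas full re-optimization with two flexible ends reaches $1/4$.

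**The price of empty vehicles.** Call a policy *committed* if all customers of each subpath have placed their requests by the time the subpath begins. Dispatching complete trips, as in the online algorithm of Zhang et al. (2023), has this property.

**THEOREM 3.** *Fix a finite $Q\ge2$ and any mode. With constants that may depend on $Q$:*

*(i) Every online policy whose subpaths each serve at most $k$ customers has excess at least $\kappa k^{-6/5}\lambda^{-1/5}$.*

*(ii) Every committed online policy has excess at least $\kappa\lambda^{-1/5}$.*

*(iii) Some committed door-to-door policy, which starts shifts on demand and serves $Q$ customers per subpath, has excess at most $C\lambda^{-1/5}+o(1)$ as $D\to\infty$.*

The unrestricted optimum at fixed capacity is $\lambda^{-2/7+o(1)}$. Attaining it therefore requires subpaths with at least $\lambda^{1/14-o(1)}$ customers, even in two-seat vehicles.

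## 7. Conclusion

This paper determined, up to polylogarithmic factors, the optimal excess cost of online ride-pooling under homogeneous Euclidean demand, for every capacity $Q\ge2$ and every coordination mode. For small vehicles, the exponent depends on whether seats can be refilled during a trip. For large vehicles, it depends on whether customers walk.

The results are asymptotic and do not predict gains at a given demand level. They do not cover the Manhattan metric, positive stopping times or spatially uneven demand. The polylogarithmic gap in Theorem 1 also remains open.

---

# Proofs of Statements

## Appendix EC.1: Preliminary Results (Section 3)

### Proof of Lemma 1

Let $\eta_j$ be the slack of $j$'s ride relative to $u_j$. Put $a_j=\|M_j-H_j\|\le\sigma(t_j-r_j)$ and $a'_j=\|M'_j-G_j\|$. Since $\rho_j=\eta_j+\langle M'_j-M_j,u_j\rangle$, we have
$$|\rho_j-d_j-\eta_j|\le a_j+a'_j.$$
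This gives the first claim. Next, $\mathrm{Cost}-\frac cQ\sum d_j$ equals
$$\sum_{\text{served}}\Big[t_j-r_j+\frac{a'_j}\sigma+\Big(1+\frac cQ\Big)(\rho_j-d_j)\Big]+cU+\sum_{\text{rejected}}\Big(p-\frac{cd_j}Q\Big).$$
The bracket is at least $\eta_j+(1-\sigma(1+c/2))(t_j-r_j+a'_j/\sigma)\ge\kappa e_j$. Each rejected customer contributes at least $p-c$. This proves the second claim. The third is the case $Q=\infty$, which applies to every plan. ∎

### Proof of Lemma 2

The rides have a common point and length at most $2.01$. So $I$ has length at most 5 and is covered by two of them.

For $\|v\|\le1$ and a unit vector $u$, we have $1-\langle v,u\rangle=\frac12(1-\|v\|^2)+\frac12\|v-u\|^2$. Hence, for unit vectors $u$ and $u'$,
$$\|v-u\|^2\le2(1-\langle v,u\rangle),\qquad1-\langle v,u\rangle\le2(1-\langle v,u'\rangle)+\|u-u'\|^2.\tag{EC.1}$$
Integrating the first inequality over the common interval gives $0.1\|u_i-u_j\|^2\le8\delta$. Integrating the second over the two covering rides bounds the slack of $I$. ∎

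By (EC.1) and Cauchy–Schwarz, within an interval of duration $\tau$ and slack $\eta$ relative to $u$,
$$\text{any displacement orthogonal to }u\text{ is at most }\sqrt{2\tau\eta}.\tag{EC.2}$$

## Appendix EC.2: Lower Bounds (Section 4)

### Proof of Lemma 3

Let $i$ belong to a group of size at least $k$. Use coordinates with origin $H_i$ and first axis $u_i$, and consider the grid of closed cells of size $(1/k)\times(\sqrt\delta/k)$.

By Lemma 2, the union of the group's rides can be cut into at most $2k$ intervals, each of duration at most $5/k$ and slack at most $C\delta/k$. By (EC.2), the vehicle meets at most $C$ cells during each interval. Its trajectory therefore lies in a connected union $\mathcal A$ of at most $Ck$ cells.

One of these cells contains $M_i$, which is within $\delta$ of the origin. This leaves at most $Ck^2$ choices for that cell. Encoding a depth-first traversal of the cells shows that there are at most $C^k$ possible sets $\mathcal A$.

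Now consider another member $j$ of the group. A fixed end of $j$ lies in $\mathcal A$, whose area is at most $C\sqrt\delta/k$. A flexible end lies within $\delta$ of $\mathcal A$, in a region of area at most
$$Ck(1/k+2\delta)(\sqrt\delta/k+2\delta)\le C\delta.$$
The slack between the two pickups is at most $C\delta$, so
$$|r_j-r_i-\langle H_j-H_i,u_i\rangle|\le C\delta.$$

For a given $\mathcal A$, the number of other requests satisfying these conditions is Poisson with mean at most $C\mu$. By the Mecke formula (Last and Penrose 2017), the expected number of requests $i$ that have $k-1$ such companions, for some $\mathcal A$, is at most
$$N\,C^k\,\frac{(C\mu)^{k-1}}{(k-1)!}.$$
This is at most $2^{-k}N$ when $\mu/k$ is small enough. ∎

### Proof of Proposition 1

Take $\delta=\kappa_1\lambda^{-\gamma}$ and $k=\lfloor1/\delta\rfloor$. Then $\mu/k\le C\lambda\delta^{5-f/2}=C\kappa_1^{1/\gamma}$, so Lemma 3 applies for a small constant $\kappa_1$.

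Every customer is in a group of size at least $k$, in one of at most $3T$ smaller groups, or not good. Hence
$$N\le2^{-k}N+\delta^{-1}\,\mathbb E\Big[3T+\sum e_j+R\Big].$$
Lemma 1 completes the proof. ∎

### Available vehicles

Let $Q$ be finite. Call a vehicle *available* at time $t$ if, just before $t$, it carries at least one customer and one of the following holds:

- it is not full;
- it carries a customer whose destination is within $2\delta$ of $X(t)$.

Under an online policy, availability, the location $X(t)$, and the set of customers on board just before $t$ are all predictable.

**LEMMA EC.1.**

*(a) If $\mathbb EW\le\delta N$, the expected total available time is at most $CQ\delta N$.*

*(b) Consider the good customers $j$ whose vehicle carries someone just before $r_j$ but is not available at $r_j$. Their number is at most the number of customers who are not good.*

*(c) Suppose good customers $i$ and $j$ are on board together at some time, and $r_i<r_j$. Then either $i$ is on board just before $r_j$, or $r_j-r_i\le\delta$ and $\|H_j-H_i\|\le3\delta$.*

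PROOF. (a) Vehicles are not full for a total time of at most $QU$. For a served customer $j$, consider the first and last moments of the ride at which the vehicle is within $2\delta$ of $G_j$. The displacement between them is at most $4\delta$, so they are at most $4\delta+e_j$ apart in time. Summing gives (a).

(b) Give each customer one seat for the whole ride. For $j$ as in the statement, the vehicle is full just before $r_j$. Let $i$ be the occupant of $j$'s seat at that time. Then $i$ leaves during $[r_j,t_j]$, at a point within $\delta$ of $X(r_j)$. If $i$ were good, the vehicle would be available. The map $j\mapsto i$ is injective, because two good customers cannot board the same seat within time $\delta$.

(c) If $t_i<r_j$, the first alternative holds. Otherwise $r_j\le t_i\le r_i+\delta$. Both pickups then lie in $[r_j,r_j+\delta]$, and each is within $\delta$ of its origin. ∎

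### Proof of Proposition 2

Constants in this proof may depend on $K$. Evaluate (1) at $q=Q$, and note that $\ell\ge\delta/K$. Write $\mathrm{Box}_i(s,s')$ for the set of vectors whose components along and orthogonal to $u_i$ are at most $s$ and $s'$ in absolute value.

Suppose that $\mathbb EW\le\varepsilon\delta N$, where $\varepsilon=0.01/(3+K)$. In expectation, at most $\varepsilon N$ customers are not good, and $\mathbb ET\le CN/Q$. Together with Lemma EC.1(a), the latter bounds the expected available time by $C\ell N$.

Call a good customer $j$ a *follower* of a good customer $i$ if $r_i<r_j$, they are on board together at some time, and
$$G_j-G_i\in\mathrm{Box}_i(C_1/Q,\ C_1z),\tag{EC.3}$$
where $C_1$ is a large constant. We show that there must be many followers, and then that there cannot be many when $\lambda V$ is small.

**Claim 1: The expected number of followers is at least $N/48$.**

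Let $S(v,t)$ be the set of good customers on vehicle $v$ throughout $[t,t+0.1]$. Then
$$\sum_v\int|S(v,t)|\,\mathbf 1\{|S(v,t)|>Q/2\}\,dt\ \ge\sum_{j\text{ good}}(\rho_j-0.1)-\frac{QT}2.$$
Since $QT=QU+\sum\rho_j$, the right side has expectation at least
$$\big(\bar d/2-0.11-(3+K)\varepsilon\big)N\ge N/3.$$

Consider a set $S=S(v,t)$ with $|S|>Q/2$, so that $|S|\ge2$. Order its members by dropoff time, and measure slack relative to the direction of one member. By Lemma 2, at least half of the $|S|-1$ intervals between consecutive dropoffs have duration at most $C/Q$ and slack at most $C\delta/Q$.

By (EC.2), the lateral displacement over such an interval is at most $C\sqrt\delta/Q$. Using another member's direction changes it by at most $C\sqrt\delta/Q$. Flexible dropoffs add at most $2\delta\le2K/Q$ to each coordinate. Thus, in each of these pairs, the later request is a follower of the earlier one.

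A member belongs to at most two pairs, so $S$ contains at least $|S|/8$ followers. Each customer belongs to $S(v,t)$ for a total time of at most 2. The claim follows.

**Claim 2: In expectation, all but $(\varepsilon+C\lambda V)N$ followers $j$ follow a customer who is on board just before $r_j$, in a vehicle that is available at $r_j$.**

By the Mecke formula, the expected number of pairs satisfying both (EC.3) and the second alternative of Lemma EC.1(c) is at most $CN\lambda\delta^3z/Q$. This is at most $C\lambda VN$, because $\ell\ge\delta/K$ and $y\ge\delta/\sqrt Q$. Lemma EC.1(b) accounts for the other exceptions.

**Claim 3: For every power of two $\nu_0\ge4$, the expected number of remaining followers is at most**
$$CN\big(\lambda V\sqrt{\nu_0}+\nu_0^{-1/8}+(\lambda V)^3\big).$$

One swerve may serve several pickups, so we classify time slots by how much the vehicle swerves. Let $\varphi_v(t)$ be the maximum of $1-\langle\dot X(t),u_i\rangle$ over the good customers $i$ on vehicle $v$, or 0 if there are none. By Lemma 2 and (EC.1), each group contributes at most $C\delta$ to $\int\varphi_v$. There are at most $3T$ groups, so
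$$\mathbb E\sum_v\int\varphi_v\le C\delta N/Q.$$

Let slot $m$ be $[m\delta,(m+1)\delta)$. The *level* of $(v,m)$ is the least $\nu\in\{1,2,4,\dots\}$ such that
$$\int_{m\delta}^{(m+2)\delta}\varphi_v\le\nu\delta/Q.$$
For $\nu\ge2$, the expected number of pairs $(v,m)$ of level $\nu$ is at most $CN/\nu$.

Let $j$ be a remaining follower of $i$ on vehicle $v$, with $r_j$ in a slot of level at most $\nu$. Customer $i$ is on board during $[r_j,t_j]$. With fixed pickups, (EC.2) gives
$$H_j-X(r_j)\in\mathrm{Box}_i(2\delta,\ 2\sqrt\nu\,y).\tag{EC.4}$$
With flexible pickups, (EC.4) holds because $\|H_j-X(r_j)\|\le2\delta$.

Let $Z_\nu(v,m)$ count all requests $j$ in slot $m$ that arrive while $v$ is available and that satisfy (EC.3) and (EC.4) for some $i$ on board just before $r_j$. This condition refers to neither goodness nor levels, so it is predictable. While $v$ is available, the count has stochastic intensity at most
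$$C\lambda\cdot Q\cdot\delta\sqrt\nu\,y\cdot z/Q=C\lambda V\sqrt\nu/\ell.$$
Therefore $\mathbb E\sum_{v,m}Z_\nu\le C\lambda V\sqrt\nu\,N$.

Over one slot, the integrated intensity is surely at most $C\lambda V\sqrt\nu$. Conditioning successively on the first two requests of each triple gives
$$\mathbb E\sum_{v,m}Z_\nu(Z_\nu-1)(Z_\nu-2)\le C(\lambda V)^3\nu^{3/2}N.$$

The followers in slots of level at most $\nu_0$ number at most $\sum_{v,m} Z_{\nu_0}$. For each level $\nu>\nu_0$, we use the inequality
$$Z\le\nu^{7/8}+5\nu^{-7/4}Z(Z-1)(Z-2),$$
which holds for all integers $Z\ge0$. It shows that level $\nu$ contributes at most $CN(\nu^{-1/8}+(\lambda V)^3\nu^{-1/4})$ followers in expectation. Summing over powers of two proves Claim 3.

Choose $\nu_0$ large and then $\kappa_K\le\varepsilon$ small. If $\lambda V\le\kappa_K$, Claims 2 and 3 contradict Claim 1. ∎

## Appendix EC.3: Analysis of the Policy (Section 5)

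We use the following form of the Leighton–Shor theorem (García Trillos and Slepčev 2015, Theorem 1.1). *Take $P\ge2$ independent uniform points in the unit square. With probability at least $1-C/P$, some coupling of the uniform measure with their empirical measure moves no mass farther than $C(\log P)^{3/4}/\sqrt P$.*

### Proof of Proposition 3

**Claim 1: A request whose key lies in an interior tile is rejected with probability at most $C/\lambda$.**

The choice of a probe depends on the request only through its time, class and cell. Given these, the position of its origin modulo $\delta$ is uniform. The pair $(\xi,\zeta)$ is independent of that position and has its original law. This also holds in Case II, by translation invariance.

Thus, given the past of the whole system, every open template receives assignments at rate $1/h$, with the law of $(\chi,\xi,\zeta)$ prescribed in Section 5.2. No two templates receive assignments simultaneously. These intensities determine the law of the process (Jacod 1975). The templates are therefore independent copies of the one in Section 5.2.

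A template is open for an expected total time $nh$. By reflection symmetry, half of this expectation falls in each class. By the Poisson marking and mapping theorems, the probes of one class at any fixed time form a Poisson process of intensity
$$(2\lambda'/n)(nh/2)=\lambda'h.$$
So $P$ is Poisson with mean $\bar P$, and the probes in a tile are independent and uniform given $P$.

By (3), $\lambda'h\delta w\ge\kappa\lambda V/L^3\ge\kappa L^2$. Hence $\kappa L^2n^2\le\bar P\le\lambda^4$. When $\bar P/2\le P\le2\bar P$, the transport distance in the theorem above is less than $1/n$. Rescaling the tile to the unit square shows that it is balanced with probability at least $1-C/\bar P$.

Also, $\mathbb E(1-P/\bar P)^+\le\bar P^{-1/2}$. An arrival is independent of the state just before it, so the claim follows.

**Claim 2: The real vehicles' operations are feasible, and each vehicle coincides with its template whenever the template is open.**

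An assigned key is within $2\delta$ of the probe in position and within $2w$ laterally. So the origin is between $(B-2)\delta$ and $(B+2)\delta$ ahead of the vehicle. In all three cases, its lateral distance from the vehicle is at most $4y$. The template's offset is constant over the next distance $h$.

With flexible pickups, the customer reaches the vehicle's line within time $4\delta/\sigma=(B-2)\delta$, which is soon enough. With fixed pickups, the detour adds a length of at most $Cy^2/\delta=C\delta/q$, since $h\ge L\delta$. The pause after the assignment covers this length.

By the definition of $\chi$, a real dropoff has position $s+m\delta$, where $s$ is its nominal position and $m$ is an integer with $|m|\le3$. Its offset is within $2\min\{b,\delta\}$ of the nominal offset. All lateral differences are thus at most $8b$. Consequently, a segment that advances by $t$ has length at most $t+Cb^2/(b+t)$.

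Consider a maneuver with first and last nominal dropoffs $s_1$ and $s_2$. We bound the extra length of each segment.

- The first segment advances by at least $g(s_1)$. Its extra length is at most $C\psi(s_1-s_1^-)$ if $s_1-s_1^-\le1/2$, and at most $Cb^2\le C\delta/q$ otherwise.
- A middle segment joins dropoffs with nominal positions $s'<s$, where $s-s'\le1/4+2h+12\delta\le1$. It advances by $|s-s'+m\delta|$ for some integer $|m|\le6$. Its extra length is at most $C\psi(s-s')$.
- The last segment advances by at least $h/2$. If it starts at the dropoff belonging to $s_2$, its extra length is at most $C\min\{b,\delta\}^2/h\le CL^3\delta/q$. Otherwise it starts at a dropoff with $0<s_2-s'\le6\delta\le h/2$, and its extra length is at most $C\psi(s_2-s')$.

For large $C_0$, the pause (4) covers the sum. A seat is reassigned only after the maneuver in which its occupant leaves, so capacity is respected. In Case III, the final walk is at most $4\delta$.

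**Claim 3: The total pause time $\Pi$ of a template satisfies $\mathbb E\Pi\le CnL^3\delta/q$.**

Reveal the $n+q$ nominal dropoffs in order of creation. Given the past, each position has density at most $C$. Successive dropoffs of one seat are at least $0.99$ apart, so at most $2q$ existing dropoffs can be within distance 1 of the range of the new one.

Each such pair contributes in expectation at most $C\int_0^1\psi\le Cb^2L$. Since $qb^2=\delta/q$, summing all pauses proves the claim.

**Claim 4: A template advances an expected distance of at most $n\bar d/q+CnL^3\delta$.**

Let $\Lambda=20L$. Let $\mathcal G$ be the event that both of the following hold:

1. The distance traveled while open, before each assignment and since the previous one, is at most $\Lambda h$.
2. Every interval of length $1/q$ contains at most $\Lambda$ nominal dropoffs.

The open distances are independent exponential variables of mean $h$. So condition 1 fails with probability at most $ne^{-\Lambda}$.

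Until its last assignment, a template that has advanced by 3 without an assignment is open. The total distance is therefore at most $3n+3$ plus the sum of the open distances. It has second moment at most $Cn^2$, and is at most $4n+3$ under condition 1.

Fix an interval of the grid $q^{-1}\mathbb Z$. At most $3q$ dropoffs, including the initial ones, are created at positions from which they could land in it. Each does so with conditional probability at most $C/q$. By binomial domination, more than $\Lambda/2$ land there with probability at most $\lambda^{-20}$. A union bound gives $\mathbb P(\mathcal G^c)\le\lambda^{-10}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C$ to the expected distance.

Now assume $\mathcal G$, and put $s^*=10\Lambda^2h$. For large $\lambda$, we have $s^*+2h\le1/q$. We show that, before the last assignment, no stretch with a free seat throughout has length $s^*$.

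Suppose that such a stretch begins at a dropoff $x_0$, with all seats held just before. The interval $[x_0,x_0+s^*+2h]$ contains at most $\Lambda$ dropoffs. Hence $[x_0,x_0+s^*]$ contains at most $\Lambda$ assignments.

For $s>x_0$, the intervals $[s-g(s),s]$ lie in the second halves of the gaps between dropoffs. They therefore cover at most half of $[x_0,x_0+s^*]$. Every other position at which the template is not open lies within $2h$ before such an interval, within $h$ after a dropoff, or within $h$ after an assignment. These positions have total length at most $5h(\Lambda+1)$.

The open distance in the stretch is thus at least
$$s^*/2-5h(\Lambda+1)>(\Lambda+1)\Lambda h,$$
which contradicts condition 1.

It follows that each freed seat stays free for a distance of at most $s^*$ before the position $x_n$ of the last assignment. Counting seat-distance gives
$$q\,x_n\le2q+\sum_{i=1}^n\big(\xi_i+(B+1)\delta\big)+(n+q)s^*.$$
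The template retires by position $x_n+3$. Since $\mathbb E\xi\le\bar d$, $s^*/q\le CL^3\delta$ and $n\delta\ge1$, the claim follows.

**Total cost.** By Claims 3 and 4, the lifetime $\tau$ of a template satisfies $\mathbb E\tau\le n\bar d/q+CnL^3\delta$.

Between a request and its dropoff, the vehicle advances by at most $d_j+C\delta$. Any further time is covered by the pauses attached to the pickups and maneuvers in between. Each such pause concerns at most $q$ customers. The total delay of a template's real customers is therefore at most $Cn\delta+q\Pi$, whose mean is at most $CnL^3\delta$.

Across all sectors, templates are born at rate $\lambda/n$. A template of lifetime $\tau$ is used only if its birth lies in a space-time region of volume at most $(D+\tau)(D+2\tau+4)^2$. All moments of $\tau$ are finite, since $\Pi$ is bounded for fixed $\lambda$. The expected cost of shifts and delays is thus at most
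$$(1+o(1))\,\frac Nn\,\Big(\frac{cn\bar d}q+CnL^3\delta\Big).$$
An expected $o(N)$ requests have keys outside the interior tiles. By Claim 1, the other rejections cost at most $CN/\lambda\le C\delta N$. ∎

## Appendix EC.4: Proofs of the Theorems

### Proof of Theorem 1

From (1),
$$\ell z=\begin{cases}\min\{\delta^{3/2},\ \sqrt\delta/q^2\}&\text{fixed dropoffs,}\\ \min\{\delta^{3/2},\ \delta/q\}&\text{flexible dropoffs.}\end{cases}$$
Solving $\lambda V(Q,\delta^*)=1$ gives Table 1. The formula also shows that $V$ is nonincreasing in $q$, and that $V(q,a\delta)\ge a^{5/2}V(q,\delta)$ for $a\ge1$. Finally, $V(1/\delta,\delta)=\delta^{1/\gamma}$. Consequently,
$$\lambda V(\min\{Q,\lambda^\gamma\},\Delta)=1.$$

*Lower bound.* By Proposition 1, the excess is at least $\kappa\lambda^{-\gamma}-2c/Q$. This suffices when $Q\ge K\lambda^\gamma$, for a large constant $K$. Otherwise, take $\delta=\kappa_1\Delta$ with $\kappa_1$ small. Then $Q\delta\le K$ and $\lambda V(Q,\delta)\le\kappa_1^{5/2}$. Proposition 2 and Lemma 1 give an excess of at least $\kappa\Delta$.

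*Upper bound.* Take $\delta=L^2\Delta$ and $q=\min\{Q,\lfloor1/(L^4\delta)\rfloor\}$. For large $\lambda$, we have $2\le q\le\min\{Q,\lambda^\gamma\}$, and (3) holds. If $q<Q$, then $1/q\le CL^4\delta$. In either case, Proposition 3 bounds the excess by $CL^4\delta=CL^6\Delta$. ∎

### Proof of Theorem 2

Take $\delta=CA\lambda^{-1/5}\le0.01$, with $C$ large. By Lemma 1, an expected $0.9N$ customers or more are good in the first plan.

Apply Lemma 3 with $f=0$ and $k=\lceil C(\lambda\delta^2)^{1/3}\rceil\ge4$. An expected $0.8N$ customers or more belong to groups of size less than $k$.

By Lemma 1 again, either the second plan has expected cost at least $\kappa N$, which suffices, or all but an expected $0.1N$ customers are $0.01$-good in it. In the latter case, an expected $0.7N/k$ or more of the original groups contain such a customer.

Each of these groups keeps its vehicle on duty during the interval (2) in the second plan. For one vehicle, these intervals are disjoint. So the second plan has
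$$\mathbb ET\ge\kappa N/k\ge\kappa A^{-2/3}\lambda^{-1/5}N.\qquad∎$$

### Proof of Theorem 3

We prove (i) under the weaker hypothesis that each subpath contains at most $k$ good customers. This also gives (ii), with $k=Q$. Indeed, under a committed policy, all good customers of a subpath board within $\delta$ of its start, so they are on board together.

Let $\delta=\kappa_1(\lambda k)^{-1/5}$, and suppose that $\mathbb EW\le\delta N/(8k)$. In expectation, at most $N/(8k)$ customers are not good, so there are at least $7N/(8k)$ subpaths.

Define the waste of a subpath as the sum of its customers' losses and its contribution to $U$. In expectation, at most $N/(8k)$ subpaths have waste above $\delta$.

In any other subpath, all customers are good, and the vehicle carries exactly one customer for a time of at most $2\delta$. The subpath therefore has at least two customers, and its last two dropoffs are at most $2\delta$ apart in time. Call these two customers $i$ and $j$, with $r_i<r_j$. They are on board together, and $\|G_j-G_i\|\le4\delta$.

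Discard the exceptions of Lemma EC.1(b). An expected $N/(2k)$ or more such pairs remain. By Lemma EC.1(c), each is of one of two types.

- The pair satisfies $r_j-r_i\le\delta$ and $\|H_j-H_i\|\le3\delta$. By the Mecke formula, the expected number of these pairs is at most $C\lambda\delta^5N$.
- The vehicle is available at $r_j$, carries $i$ just before that time, and is within $2\delta$ of $H_j$. Such requests arrive at rate at most $C\lambda Q\delta^4$ per available vehicle. By Lemma EC.1(a), their expected number is at most $CQ^2\lambda\delta^5N$.

Hence $1/(2k)\le CQ^2\kappa_1^5/k$, which is false for small $\kappa_1$. So $\mathbb EW>\delta N/(8k)$, and Lemma 1 gives (i) and (ii).

For (iii), put $\delta=\lambda^{-1/5}$ and partition the space of pairs $(H,G)$ into cubes of side $\delta$. For $D\ge1$, at most $CD^2\delta^{-4}$ cubes can receive requests. Whenever $Q$ requests have accumulated in one cube, start a shift that collects them all and then delivers them. The shift lasts at most $d_j+C\delta$ for each of its customers $j$.

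Fewer than $Q$ unassigned requests wait in each cube at any time. The total wait for dispatch is therefore at most $CD^3\delta^{-4}=C\delta N$. Rejecting the requests left at time $D$ costs at most $CD^2\delta^{-4}=o(N)$. ∎
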